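\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Size of Prediction Instability in\\Machine Learning Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kedziora showed, in the tradition of Arrow, that an ensemble which does not copy one of its models must ignore unanimity, respond inconsistently to the deletion of labels, or reverse a decision that no model reversed. This guarantees one violation among what may be millions of label pairs. We prove that the number of simultaneous violations is proportional to the amount of ensembling. If every model is overruled on at least $D$ label pairs at some score, then the three worst-case violation counts sum to at least $D/1000$, for any number of models and any number of labels above two. When the counts are a vanishing fraction of all pairs we find the optimal constant: it is $1/2$ in general and $1$ for aggregators that rank the labels and respect unanimity. For the latter we also show that, with $m$ models, every score at which one distinguished model is overruled on $d$ pairs takes part in $\Omega(d/m^2)$ simultaneous reversals once $d$ exceeds a threshold. Both this rate and the threshold have optimal order.
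\end{abstract}

\section{Introduction}
\noindent Ensembles are often asked to compare very many labels, such as the items in a catalogue or the tokens in a vocabulary. Kedziora \cite{kedziora} proved that no aggregator can use more than one model while satisfying three natural stability properties. That theorem does not say how badly the properties fail. A user might happily accept an ensemble that never mishandles more than a few pairs of labels at a time.

Table \ref{tab} shows how much can go wrong. Two trees score four classes and the scores are averaged. Each tree orders the classes in the same way at $x_1$ as at $x_2$, yet the ensemble reverses all six of its pairwise decisions.

\begin{table}[htbp]
\caption{Six reversals that no tree supports}\label{tab}
\centering
\begin{tabular}{c|ccc|ccc}
 & \multicolumn{3}{c|}{$x_1$} & \multicolumn{3}{c}{$x_2$}\\
Class & tree 1 & tree 2 & mean & tree 1 & tree 2 & mean\\
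\hline\hline
1 & 0.40 & 0.22 & 0.31 & 0.28 & 0.10 & 0.19\\
2 & 0.30 & 0.24 & 0.27 & 0.26 & 0.20 & 0.23\\
3 & 0.20 & 0.26 & 0.23 & 0.24 & 0.30 & 0.27\\
4 & 0.10 & 0.28 & 0.19 & 0.22 & 0.40 & 0.31
\end{tabular}
\end{table}

Could a better aggregator keep the damage small while still combining its models in earnest? We show that it cannot. An aggregator whose violations always affect few label pairs agrees with one fixed model on all but proportionally few pairs, \emph{at every score}. The constant of proportionality is absolute, all three properties may fail at once, and no distribution on scores is assumed. The impossibility theorem of \cite{kedziora} is the case of zero violations.

After reviewing related work, we define the violation counts in Section II and state the main results in Section III. Section IV draws consequences for ensembles and Section V determines the asymptotically optimal constants. The appendix contains the proofs.

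\subsection{Related Work}
\noindent Arrow's theorem \cite{arrow} was applied to ensembles by Pennock et al.\ \cite{pennock}. We use the formulation of \cite{kedziora}, whose reversal axiom comes from Eliaz \cite{eliaz}. Three lines of work make Arrow's theorem quantitative.

The first concerns frequency. Kalai \cite{kalai}, Mossel \cite{mossel} and Keller \cite{keller} assume that independence of irrelevant alternatives holds exactly, and bound the probability that a random profile produces at least one cycle. Other distributions and aggregation problems are treated in \cite{mos,koehler,filmus}. We study a different quantity, the number of violations that occur together, and do not assume independence.

The second counts pairs of alternatives while keeping independence exact. Campbell and Kelly \cite{campbell} drop unanimity and show that a transitive rule either has a dictator on many alternatives or fixes many pairs in advance. Blair and Pollak \cite{blair} weaken transitivity to acyclicity and, when alternatives outnumber individuals, find an individual with a veto over many pairs. These are the closest precedents we know of, and our cyclic profiles are block versions of those used for such veto theorems.

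The third measures violations on data. Sana et al.\ \cite{sana} define graded versions of independence and unanimity, but their impossibility theorem covers only the case in which both axioms hold exactly. Zhang and Hardt \cite{zhang} document an empirical tradeoff between diversity and stability in benchmarks. Their measures differ from ours.

We also borrow the pivotal voter of \cite{barbera,geanakoplos}, an inequality of Diaconis and Graham \cite{diaconis}, the standard round-robin procedure of fair division, and a ball-growing argument of Fox, Keevash and Sudakov \cite{fox}.

\section{Framework}
\noindent Let $Y$ be a set of $k\ge3$ labels, with $k$ finite, and let $N=\binom k2$.\footnote{Our proofs use only that every profile of orderings is realized by some score. They therefore apply to each finite subset of an infinite label set. Nondegeneracy is witnessed by finitely many labels, so the infinite case of \cite{kedziora} is recovered as well.}

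\subsection{Model Ensembles}
\noindent There are $m\ge2$ models. Model $j$ reports a vector $z_j\in S_j(Y)\subseteq\mathbb R^Y$. A \emph{score} is an element $z$ of $S(Y)=\prod_jS_j(Y)$, and the trained models define a map $s:X\to S(Y)$ on the feature space. An \emph{aggregator} $C$ assigns a nonempty set $C(Y^*,z)\subseteq Y^*$ to each score $z$ and nonempty $Y^*\subseteq Y$. It may use the numerical values in $z$ in any way.

The \emph{verdict} $c_z(y,y')$ is $1$, $0$ or $-1$ according as $C(\{y,y'\},z)$ is $\{y\}$, $\{y,y'\}$ or $\{y'\}$. The verdict of model $j$ is $c^j_z(y,y')=\operatorname{sgn}(z_j(y)-z_j(y'))$. In examples we specify only the verdicts. From a larger set the aggregator then chooses the unbeaten labels, or all labels if none is unbeaten.

\subsection{Model Capacity Properties}
\noindent As in \cite{kedziora}, we assume throughout that each model is an \emph{unconstrained learner}: every weak ordering of $Y$ is induced by some element of $S_j(Y)$. A set of scores is \emph{observable} if it lies in $s(X)$.

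\subsection{Aggregator Properties}
\noindent The four properties in \cite{kedziora} read as follows.
\begin{itemize}
\item \emph{Insertion/deletion consistency:} for $Y_1\subseteq Y_2$, the set $Y_1\cap C(Y_2,z)$ is empty or equals $C(Y_1,z)$.
\item \emph{Ensemble unanimity:} if $c^j_z(y,y')=1$ for all $j$ then $c_z(y,y')=1$.
\item \emph{Model choice reversal:} if $c_z(y,y')=1$ and $c_{z'}(y,y')\le0$ then some $j$ has $c^j_z(y,y')=1$ and $c^j_{z'}(y,y')=-1$.
\item \emph{Nondegeneracy:} there is no $j$ for which $c^j_z(y,y')=1$ always implies $c_z(y,y')=1$.
\end{itemize}
We replace each by a count of label pairs.

\begin{definition}
Let $t(z)$ be the least number of unordered pairs on which $c_z$ must be edited to become the verdicts of a weak ordering. Let $u(z)$ be the number of pairs on which unanimity fails at $z$. Put $T=\max_zt(z)$ and $U=\max_zu(z)$.
\end{definition}

\begin{definition}
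A pair is an \textbf{unsupported reversal} between $z$ and $z'$ if, for one of its orientations $(y,y')$,
\[
c_{z'}(y,y')<c_z(y,y'),\qquad c^j_{z'}(y,y')\ge c^j_z(y,y')\ \text{ for all }j.
\]
It is \textbf{silent} if equality holds for every $j$. Let $r(z,z')$ and $r_0(z,z')$ count the unsupported and the silent reversals, and let $R$ and $R_0$ be their maxima. The \textbf{instability} of $C$ is $V=R+U+T$.
\end{definition}
Both counts are symmetric in $z,z'$, and $R_0\le R$.\footnote{Model choice reversal, read literally, is violated even by copying a single model when that model moves from a strict preference to a tie. We do not count such cases, which only strengthens our lower bounds.}

\begin{definition}
Model $j$ is \textbf{overruled} on $(y,y')$ at $z$ if $c^j_z(y,y')=1$ and $c_z(y,y')\le0$. Let $o_j(z)$ count these pairs. The \textbf{distance from degeneracy} is
\[
D=\min_j\max_zo_j(z).
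\]
\end{definition}
For strict orderings, $o_j(z)$ is the Kendall distance between the ensemble and model $j$.

\section{A Theorem on the Size of Aggregated Prediction Instability}
\noindent We first record how the counts relate to the properties.

\begin{lemma}\label{lem:counts}
Insertion/deletion consistency implies $T=0$, ensemble unanimity implies $U=0$, and model choice reversal implies $R=0$. Nondegeneracy is equivalent to $D\ge1$.
\end{lemma}

Thus the impossibility theorem of \cite{kedziora} follows once we know that $D\ge1$ implies $V\ge1$. The usual proof passes decisiveness from one label pair to the next, using new scores each time. That is of no help in counting, because the aggregator may spend a fresh allowance of violations at every score.

We instead force many contradictions at a single score. Bisection finds a critical model $j$ at which the ensemble switches sides on the majority of pairs. This gives two large families of verdicts, one opposed by the models before $j$ and one by the models after $j$. The pairs on which $j$ is overruled at a score $z$ form a third family. We build one score $z'$ at which unanimous preferences join the three families into many cycles of length six. Each cycle contains a violation, and no violation lies on too many cycles.

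For a finite set $S^*$ of scores, let $v(S^*)$ be the sum of $u+t$ over its elements and of $r_0$ over its two-element subsets.

\begin{theorem}[Size of Instability]\label{thm:main}
For every aggregator:
\begin{enumerate}
\item $D\le1000\,(R_0+U+T)\le1000\,V$.
\item Let $k\ge46$. From the verdicts at no more than $\lceil\log_2m\rceil$ scores one can find a model $j$ and scores $z^-,z^+$ with the following property. For every score $z$ there is a score $z'$ such that
\[
v(\{z^-,z^+,z,z'\})\ge o_j(z)/1000 .
\]
\end{enumerate}
\end{theorem}

The violations in part 2) need not involve $z$ itself. A user holding a particular score $z=s(x)$ will want to know whether \emph{that} prediction is unstable. We answer this for aggregators with $U=T=0$, which include soft voting, weighted averaging with positive weights, and the Borda count. Here the number of models does matter.

\begin{theorem}[Instability at a Given Score]\label{thm:local}
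\leavevmode
\begin{enumerate}
\item If $U=T=0$, there is a model $j$ such that every $z$ with $o_j(z)>32mk$ admits a $z'$ with
\[
r_0(z,z')\ge\frac{o_j(z)}{16m^2}.
\]
\item For $m\ge3$ there is an aggregator with $U=T=0$ for which every $j$ has a $z$ with $o_j(z)=N$ and $\max_{z'}r(z,z')\le256N/m^2$.
\item For $k\ge m$ there is an aggregator with $U=T=0$ for which every $j$ has a $z$ with $o_j(z)=(m-1)(k-m+1)$ and $\max_{z'}r(z,z')=0$.
\end{enumerate}
\end{theorem}
Parts 2) and 3) show that the factor $m^{-2}$ and the threshold $mk$ are optimal up to absolute constants.

\section{Implications and Discussion}

\subsection{Instability measures the amount of ensembling}
\noindent Take all maxima over scores without ties. The proof of Theorem \ref{thm:main} is unchanged, and a converse holds. For every $j$ we have $u(z),t(z)\le o_j(z)$. Also $r(z,z')\le o_j(z)+o_j(z')$, since a pair on which the ensemble follows $j$ at both scores is not an unsupported reversal. Hence on such scores
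\[
D/1000\le V\le4D .
\]
No choice of aggregator, learned or otherwise, changes this exchange rate by more than a constant factor.

\subsection{Adding models does not dilute the problem}
\noindent Suppose that the models share a range and that $C$ is invariant under permuting them. If models 1 and 2 report opposite strict orderings then $o_1(z)+o_2(z)\ge N$. By symmetry $\max_zo_j(z)$ does not depend on $j$, so $D\ge N/2$.

\begin{corollary}
Every symmetric aggregator satisfies $R_0+U+T\ge N/2000$, whatever the number of models.
\end{corollary}
Kedziora \cite{kedziora} suggests that the Borda count may satisfy a mild weakening of model choice reversal when there are many models. The corollary rules out one reading of this for all symmetric aggregators: violations cannot be confined, in the worst case, to a vanishing fraction of the pairs.

\subsection{Gains in accuracy are paid for in instability}
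\noindent Suppose each input has a true strict ranking, the loss is the number of pairs not strictly ordered correctly, and the models report no ties. If the ensemble gets a pair right and model $j$ gets it wrong, then $j$ is overruled on that pair. So, under any data distribution, the expected loss of the ensemble is below that of its best model by at most $D$. An ensemble that gains $g$ over its best model has $V\ge g/1000$.

\subsection{Large violations need few observable scores}
\noindent In \cite{kedziora} observability is deduced from surjectivity of $s$, which requires at least $(k!)^m$ distinct scores. In Theorem \ref{thm:main} it suffices that four scores be observable, and trees with four leaves can produce any four scores. In Theorem \ref{thm:local} one score is the user's own and only one more is needed. Some such condition is unavoidable, as a constant $s$ displays no reversals.

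\section{Asymptotically Optimal Constants}
\noindent The constant 1000 is not optimized. For aggregators that are nearly stable, in the sense that $V$ is a small fraction of all pairs, we can identify the true constant.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item For every $\varepsilon>0$ there is $\delta>0$, independent of $m$ and $k$, such that $V\le\delta k^2$ implies $D\le(2+\varepsilon)V$.
\item If $U=T=0$ then
\[
R_0\ge\bigl(1-8(D/k^2)^{1/4}\bigr)D .
\]
If in addition $D\le k/8$ then $R_0\ge D$.
\item For all $m,k$ and $1\le h\le k/2$ some aggregator has $D=h(k-h)\ge2V$. For $1\le d\le N$ some aggregator has $U=T=0$ and $R\le D=d$.
\end{enumerate}
\end{theorem}
Together with Theorem \ref{thm:main}, part 2) gives $D\le(1+o(1))R_0$ as $R_0/k^2\to0$. Part 3) shows that neither 2 nor 1 can be lowered.

The smallness assumption in part 1) is needed. Take three models, break their ties by a fixed ordering, and decide each pair by majority. Then $R=U=0$ and $D=N$. Each pair has at most one dissenter, so some model dissents on at most $N/3$ pairs and $T\le N/3$. Thus $D\ge3V$.

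\section{Conclusion}
\noindent The impossibility of stable ensembling is the endpoint of a linear law. Up to an absolute constant, an aggregator has at least as many simultaneous violations as its distance from the nearest single model. We have found the optimal constants for nearly stable aggregators, and the optimal dependence on $m$ when one score is prescribed.

These results concern worst cases and do not say how often a given data distribution produces large violations. We also leave open the best constant in $D\le KV$ valid for all aggregators, which lies between 3 and 1000.

\section*{Appendix}
\noindent We use two published results.

\emph{Arrow's theorem} \cite{arrow}. Let $k\ge3$. Suppose a map from all profiles of $m$ weak orderings (or of $m$ strict orderings) to weak orderings respects unanimous strict preferences, and its verdict on each pair depends only on the individual verdicts on that pair. Then it always follows the strict preferences of one fixed individual.

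\emph{The Diaconis--Graham inequality} \cite{diaconis}. Write $\sigma(y)$ for the position of $y$ in a strict ordering $\sigma$, with 1 at the top. If $\sigma$ and $\tau$ disagree on $I$ pairs then
\begin{equation}\label{eq:dg}
I\le\sum\nolimits_y|\sigma(y)-\tau(y)|\le2I .
\end{equation}

We describe a model's ordering by listing blocks from the top down. The block $[A]_z$ is ordered, ties included, as that model orders $A$ at $z$. Other blocks carry any strict ordering, and unlisted labels go last in any strict ordering. The resulting scores exist because the learners are unconstrained.

\medskip\noindent\textbf{Proof of Lemma \ref{lem:counts}.}
\begin{proof}
The claims about $U$ and $D$ restate the definitions. Assume consistency, let $c_z(y,y')\ge0$ and $c_z(y',y'')\ge0$, and put $K=C(\{y,y',y''\},z)$. Then $y''\in K$ implies $y'\in K$, and $y'\in K$ implies $y\in K$. So $y\in K$ and $c_z(y,y'')\ge0$. Hence $T=0$.

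Now take an unsupported reversal $(y,y')$. If $c_z(y,y')=1$, it violates model choice reversal directly. Otherwise $c_z(y,y')=0$ and $c_{z'}(y,y')=-1$, and it does so with $(y,z)$ and $(y',z')$ exchanged.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
\begin{proof}
If $k\le45$ then $D\le N\le990$, so part 1) is immediate unless $R_0=U=T=0$. In that case Arrow's theorem gives $D=0$. Assume from now on that $k\ge46$.

\noindent\textbf{Step 1: find the critical model.}
Fix a strict ordering $\sigma$. For $0\le i\le m$ let $z^i$ be a score at which models $1,\dots,i$ report the reverse of $\sigma$ and the others report $\sigma$. Let $g_i$ count the pairs $(p,q)$ with $\sigma(p)<\sigma(q)$ and $c_{z^i}(p,q)\ge0$. For $0<i<m$, call $i$ high if $g_i\ge N/2$ and low otherwise. Declare $0$ high and $m$ low. Bisection, with at most $\lceil\log_2m\rceil$ evaluations, finds $j$ with $j-1$ high and $j$ low. Put $z^-=z^{j-1}$ and $z^+=z^j$.

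If $g_{j-1}<N/2$ then $j=1$ and $u(z^-)>N/2$. If $g_j\ge N/2$ then $j=m$ and $u(z^+)\ge N/2$. In both cases the theorem follows from $o_j(z)\le N$. So assume $g_{j-1}\ge N/2>g_j$. Fix any $z$ and define
\begin{align*}
G_1&=\{(p,q):\sigma(p)<\sigma(q),\ c_{z^-}(p,q)\ge0\},\\
G_2&=\{(p,q):\sigma(q)<\sigma(p),\ c_{z^+}(p,q)=1\},\\
G_3&=\{(p,q):z_j(q)>z_j(p),\ c_z(p,q)\ge0\}.
\end{align*}
Then $|G_1|,|G_2|\ge N/2$ and $|G_3|=o_j(z)$. Each $G_l$ contains at most one orientation of any pair.

\noindent\textbf{Step 2: build one new score.}
Let $b=\lfloor k/6\rfloor$. Choose uniformly at random six disjoint sets $P_1,Q_1,P_2,Q_2,P_3,Q_3$ of $b$ labels each. At $z'$, model $i$ reports
\begin{align*}
i<j:&\quad Q_1>P_2>Q_2>[P_3\cup Q_3]_z>P_1,\\
i=j:&\quad Q_3>P_1>Q_1>P_2>Q_2>P_3,\\
i>j:&\quad Q_2>[P_3\cup Q_3]_z>P_1>Q_1>P_2.
\end{align*}
Every model puts $Q_l$ above $P_{l+1}$, with indices modulo 3. Let $E_l=G_l\cap(P_l\times Q_l)$ and $e_l=|E_l|$. On $E_1$, $E_2$ and $E_3$, every model has the same verdicts at $z'$ as at $z^-$, $z^+$ and $z$ respectively. So each $(p,q)\in E_l$ with $c_{z'}(p,q)=-1$ is a silent reversal. Let $\rho_l$ be the number of these.

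\noindent\textbf{Step 3: every hexagon contains a violation.}
A hexagon is a sequence $(p_1,q_1,p_2,q_2,p_3,q_3)$ with $(p_l,q_l)\in E_l$. No weak ordering has
\[
p_1\succeq q_1\succ p_2\succeq q_2\succ p_3\succeq q_3\succ p_1 .
\]
Fix a weak ordering obtained from $c_{z'}$ by $t(z')$ edits. Some side of each hexagon is then an edited pair, a failure of unanimity at $z'$, or one of the silent reversals just counted. Any pair is a side of at most $b^4$ hexagons. A pair in $E_1$ is a side of exactly $e_2e_3$, and similarly for $E_2$ and $E_3$. Therefore
\begin{multline}\label{eq:hex}
e_1e_2e_3\le(u(z')+t(z'))\,b^4\\+\rho_1e_2e_3+\rho_2e_1e_3+\rho_3e_1e_2 .
\end{multline}

\noindent\textbf{Step 4: count hexagons.}
Two given labels meet $2k-3$ unordered pairs, and four meet $4k-10$. Choosing from $G_3$ first, the number of triples in $G_1\times G_2\times G_3$ on six distinct labels is thus at least
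\begin{multline*}
o_j(z)\bigl(\tfrac N2-2k+3\bigr)\bigl(\tfrac N2-4k+10\bigr)\\
\ge\tfrac1{16}\,o_j(z)(k-1)(k-8)(k-2)(k-15).
\end{multline*}
Each becomes a hexagon with probability $b^6/(k(k-1)\cdots(k-5))$. As $b\ge(k-5)/6$,
\begin{align}
\mathbb E[e_1e_2e_3]&\ge\frac{b^4o_j(z)}{576}\cdot\frac{k-5}{k}\cdot\frac{k-8}{k-3}\cdot\frac{k-15}{k-4}\notag\\
&\ge b^4o_j(z)/1000.\label{eq:many}
\end{align}
For the last step, the three fractions increase with $k$, and at $k=46$ their product is $48298/83076>0.576$.

For $l\ne l'$, at most $\binom k2\binom{k-2}2$ elements of $G_l\times G_{l'}$ use four distinct labels, so $\mathbb E[e_le_{l'}]\le b^4/4$. Taking expectations in \eqref{eq:hex} gives $o_j(z)/1000\le U+T+\frac34R_0$. Since $z$ was arbitrary, part 1) follows.

The $\rho_l$ count disjoint sets of label pairs, so the right side of \eqref{eq:hex} is at most $b^4v(\{z^-,z^+,z,z'\})$. Choosing the six sets so that $e_1e_2e_3$ is at least its mean, \eqref{eq:many} gives part 2).
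\end{proof}

The next lemma adapts the proof of \cite[Corollary 1.3]{fox} to arcs that may not be violated.

\begin{lemma}\label{lem:fas}
Let a digraph on $k$ vertices have arcs of length $0$ or $1$, and let every cycle have length at least $m\ge3$. Then some ordering of the vertices has no backward arc of length $0$ and at most $256\binom k2/m^2$ backward arcs.
\end{lemma}
\begin{proof}
By induction it suffices, for $k\ge2$, to find a nonempty proper subset $A$ that is left by no arc of length $0$ and by at most $256|A|(k-|A|)/m^2$ arcs. We then place $A$ after its complement.

Let $g=\lfloor(m-1)/2\rfloor\ge m/4$. The out-ball and the in-ball of radius $g$ about a vertex share only that vertex. Reversing all arcs if necessary, assume the out-ball has at most $\lceil k/2\rceil$ vertices. Let $n_i$ be the size of the out-ball of radius $i$, let $n_{-1}=0$, and put $x_i=\sqrt{n_i}$. Arcs leaving ball $i$ have length 1 and run from distance $i$ to distance $i+1$. Put $\alpha=x_i-x_{i-1}$ and $\beta=x_{i+1}-x_i$. Since $n_i-n_{i-1}\le\min(2x_i\alpha,x_i^2)$, the number of these arcs is at most
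\[
(n_i-n_{i-1})(2x_i\beta+\beta^2)\le n_i(4\alpha\beta+\beta^2)\le2n_i(\alpha+\beta)^2 .
\]
The values of $\alpha+\beta$ for $0\le i<g$ sum to at most $2x_g$. So some such ball is left by at most $8n_in_g/g^2$ arcs. Finally $n_g\le2(k-n_i)$ and $g\ge m/4$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:local}.}
\begin{proof}
Suppose part 1) fails. Then each $j$ has a score $z^j$ with $d_j=o_j(z^j)>32mk$ and $r_0(z^j,z')<d_j/(16m^2)$ for all $z'$. In particular $m\le k$. Let $G_j$ be the set of the $d_j$ pairs $(p,q)$ such that $j$ is overruled on $(q,p)$ at $z^j$. Write $e_j(A,A')=|G_j\cap(A\times A')|$.

\noindent\textbf{Step 1: split the labels in two.}
Put each label in $P$ or $Q$ by an independent fair coin. Then $e_j(P,Q)$ is a sum of $d_j$ indicators of mean $1/4$. Each is correlated with fewer than $2k$ of them, with covariance at most $3/16$, so the variance is at most $kd_j/2$. By Chebyshev's inequality, $e_j(P,Q)<d_j/8$ has probability at most $32k/d_j<1/m$. Fix a split with $e_j(P,Q)\ge d_j/8$ for all $j$.

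\noindent\textbf{Step 2: share the labels among the models.}
Let $m$ agents take turns picking their most valuable remaining item. To the agent making it, each pick is worth at least as much as each of the next $m-1$ picks, and fewer than $m$ items go before the agent's first turn. So an agent with values in $[0,w]$ and total value $W$ receives at least $W/m-w$.

Divide $P$ into $P_1,\dots,P_m$ in this way, with $j$ valuing $p$ at $e_j(\{p\},Q)\le|Q|$. Then divide $Q$ into $Q_1,\dots,Q_m$, with $j$ valuing $q$ at $e_j(P_j,\{q\})\le|P|/m+1$. We obtain
\begin{align*}
m^2e_j(P_j,Q_j)&\ge e_j(P,Q)-m|Q|-m|P|-m^2\\
&\ge d_j/8-2mk\ge d_j/16 .
\end{align*}

\noindent\textbf{Step 3: close a cycle.}
With indices modulo $m$, let model $i$ report at $z'$
\[
Q_i>M_{i+1}>\dots>M_{i+m-1}>P_i,
\]
where $M_l=[P_l\cup Q_l]_{z^l}$. Every model puts $Q_l$ above $P_{l+1}$, and has the same verdicts on $G_l\cap(P_l\times Q_l)$ at $z'$ as at $z^l$. This set has more than $r_0(z^l,z')$ elements, so it contains a pair with $c_{z'}(p_l,q_l)\ge0$. As $U=T=0$, the weak ordering at $z'$ has $p_1\succeq q_1\succ p_2\succeq\dots\succeq q_m\succ p_1$. This contradiction proves part 1).

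\noindent\textbf{Step 4: the examples.}
Given $z$, draw an arc $y\to y'$ of length 0 if all models strictly prefer $y$, and of length 1 if exactly $m-1$ do. Each model fails to support some arc of any cycle, so all cycles have length at least $m$.

For part 2), let $C$ use a strict ordering that has no backward arc of length 0 and, subject to this, the fewest backward arcs. Then $U=T=0$. Let model $j$ report the reverse of a strict ordering $\sigma$ at $z$, while the others report $\sigma$. The ensemble uses $\sigma$, so $o_j(z)=N$. Every unsupported reversal between $z$ and $z'$ is a backward arc at $z'$, and Lemma \ref{lem:fas} bounds their number.

For part 3), in the spirit of \cite{blair}, fix a set $F$ of $m-1$ labels and delete the arcs of length 1 whose head is not in $F$. A simple cycle would now have length at most $m-1$, so there is none. Let $C$ use a strict ordering with no backward arc. At $z$, let all models report an ordering $\sigma$ with $F$ at the bottom, except that $j$ moves $F$ to the top as a block. Every pair ordered by $\sigma$ is an arc, so $o_j(z)=(m-1)(k-m+1)$. Such an arc persists at any $z'$ at which no model has moved against it, so $r(z,z')=0$.
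\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:sharp}.}
For parts 1) and 2) we may assume $D\ge1$. Fix $j$ with $\max_zo_j(z)=D$ and a score $z$ attaining this maximum. Let $B$ be the set of the $D$ ordered pairs on which $j$ is overruled at $z$. The \emph{degree} of a label is the number of pairs of $B$ containing it. The degrees sum to $2D$.

\begin{proof}[Proof of part 1)]
Fix an integer $n\ge4$ and put $\delta=n^{-6n}/2002$. We show that $D\le2V+O(V/n)$ with an absolute implied constant, which suffices. By Theorem \ref{thm:main}, $V\ge1$ and $D+T\le1001V$.

\noindent\textbf{Step 1: separate heavy and light labels.}
The intervals $[b/n^2,nb)$ for $b=kn^{-3i}$, $1\le i\le n$, are disjoint. Fix such a $b$ for which the labels with degree in the interval have total degree at most $2D/n$. The choice of $\delta$ gives $b^2\ge2002V\ge2(D+T)$. Put $h=\lceil b\rceil\le2b$.

Call a label \emph{heavy} if its degree is at least $nb$, and \emph{light} if its degree is below $b/n^2$. The set $H$ of heavy labels has $|H|\le2D/(nb)\le h$, so
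\begin{equation}\label{eq:heavy}
|H|^2\le h|H|\le4D/n .
\end{equation}
Set aside a set $Z$ of fewer than $2h$ labels of least degree in $Y\setminus H$, so that $L=Y\setminus(H\cup Z)$ has size divisible by $2h$. The total degree of $Z$ is at most $(2h/k)\,2D\le8D/n^3$.

Let $\sigma$ be a strict ordering refining $z_j$. Cut $L$, in the order $\sigma$, into consecutive blocks of $2h$ labels. Discard from $B$ each pair that
\begin{itemize}
\item contains a label that is neither heavy nor light,
\item meets $Z$ or lies inside $H$, or
\item joins a heavy $y$ to a block with labels on both sides of $y$ in $\sigma$.
\end{itemize}
Each $y$ has at most one such block, so by \eqref{eq:heavy} we discard $O(D/n)$ pairs. A remaining pair is \emph{light}, with two light labels of $L$, or \emph{mixed}, with one label in $H$ and one in $L$.

\noindent\textbf{Step 2: shuffle within blocks.}
Obtain $\pi$ from $\sigma$ by permuting each block, uniformly and independently, among the positions it occupies. Call the first $h$ labels of each block under $\pi$ \emph{upper} and the rest \emph{lower}. At $z'$, model $j$ reports $\pi$. Every other model reports
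\[
\{\text{lower labels}\}>H\cup Z>\{\text{upper labels}\},
\]
with each of the three sets in the reverse of $\pi$. A pair is then either \emph{unanimous}, or \emph{contested} in the sense that all other models oppose $j$. Call a remaining pair $(y,y')\in B$ \emph{useful} if $\pi(y)<\pi(y')$, it is contested, and, when it is light, $\pi(y')-\pi(y)>h/n$.

A mixed pair keeps its direction. Whether it is contested depends on whether its label in $L$ is upper or lower, so it is useful with probability $1/2$. A light pair inside a block keeps its direction with probability $1/2$ and is always contested. A light pair across blocks keeps its direction, and is contested unless $y$ is lower and $y'$ is upper, so with probability $3/4$. For a light pair, given $\pi(y)$, the position $\pi(y')$ is uniform on at least $h$ values. It therefore lies within $h/n$ of $\pi(y)$ with probability at most $2/n$. Hence we can fix $\pi$ with at least $D/2-O(D/n)$ useful pairs.

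\noindent\textbf{Step 3: few useful light pairs are inverted.}
Edit $t(z')$ verdicts of $c_{z'}$ to get a weak ordering $\succeq$, and break its ties against $\pi$ to get a strict ordering $\tau$. Call a pair \emph{inverted} if $\pi$ and $\tau$ disagree on it. For $\pi(y)<\pi(y')$ this means that $y\succ y'$ fails. So the number $I$ of inverted pairs satisfies
\[
I\le o_j(z')+t(z')\le D+T\le h^2/2 .
\]
Put $\ell(y)=|\tau(y)-\pi(y)|$. By \eqref{eq:dg}, $\sum_y\ell(y)\le2I$. An inverted useful light pair has a label with $\ell>h/(2n)$. There are at most $4nI/h$ such labels, and a light one has degree below $h/n^2$. So at most $4I/n$ useful light pairs are inverted.

\noindent\textbf{Step 4: moving a heavy label inverts unanimous pairs.}
Fix $y\in H$. Let $J$ consist of the $q\in L$ with $\pi(q)$ strictly between $\pi(y)$ and $\tau(y)$. Call $q\in L$ exceptional if $|\pi(q)-\tau(y)|\le\ell(q)$. At most $2h+1$ exceptional labels have $\ell(q)\le h$, and at most $2I/h\le h$ labels have $\ell(q)>h$. So at most $4h$ labels are exceptional. For any other $q\in L$, the numbers $\pi(q)$ and $\tau(q)$ lie on the same side of $\tau(y)$, so $\{y,q\}$ is inverted exactly when $q\in J$.

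The set $J$ is consecutive in $L$ under $\pi$, so its numbers of upper and lower labels differ by at most $h$. It lies on one side of $y$ in $\pi$. Hence one of these two types forms contested pairs with $y$, and the other forms unanimous pairs. Among the inverted pairs joining $y$ to $L$, the contested ones thus exceed the unanimous ones by at most $5h$. Summed over $H$, the excess is at most $20D/n$ by \eqref{eq:heavy}.

\noindent\textbf{Step 5: collect the violations.}
Let $a$ count the useful pairs that are not inverted, and let $a'$ count the inverted unanimous pairs. Steps 2 to 4 give
\[
a+a'\ge D/2-O((D+I)/n)=D/2-O(V/n).
\]
These two sets of pairs are disjoint, and at most $t(z')$ of their members were edited. An unedited pair of the second kind violates unanimity at $z'$. An unedited pair $(y,y')$ of the first kind has $c_{z'}(y,y')=1>c_z(y,y')$. Model $j$ prefers $y$ at both scores, and all other models prefer $y'$ at $z'$, so it is an unsupported reversal. Therefore $a+a'\le r(z,z')+u(z')+t(z')\le V$.
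\end{proof}

\begin{proof}[Proof of part 2)]
Put $a=\lfloor\sqrt D\rfloor+1$, so that $D<a^2\le4D$.

\noindent\textbf{Step 1: insert buffers.}
Suppose $Y$ is partitioned into levels $Y_1,\dots,Y_n$, possibly empty, and buffers $A_l,E_l$ of size $a$ for $1\le l<n$. We claim that $R_0$ is at least the number of pairs of $B$ running from an earlier level to a later one. At $z'$ let model $j$ report
\[
Y_1>A_1>E_1>Y_2>\dots>E_{n-1}>Y_n,
\]
and let every other model report $\bigcup E_l>[\bigcup Y_l]_z>\bigcup A_l$. Since $o_j(z')\le D<a^2$, for each $l$ there are $p\in A_l$ and $q\in E_l$ with $p\succ q$ in the ensemble's weak ordering at $z'$. For $y\in Y_l$ and $y'$ in a later level, unanimity gives $y\succ p\succ q\succ y'$. If $(y,y')\in B$, no model has changed its verdict between $z$ and $z'$, so the pair is a silent reversal.

\noindent\textbf{Step 2: choose levels.}
Let $\sigma$ sort the labels by decreasing $z_j$ and then by the ensemble's ordering at $z$. Let $\tau$ sort them by the ensemble's ordering at $z$ and then by increasing $z_j$. Break remaining ties identically in both. Then $B$ is exactly the set of $(y,y')$ with $\sigma(y)<\sigma(y')$ and $\tau(y)>\tau(y')$.

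The function $f=\tau-\sigma$ equals out-degree minus in-degree in $B$, and strictly decreases along each pair of $B$. So no pair enters $W=\{f>0\}$, and by \eqref{eq:dg} the number leaving it is
\[
\sum\nolimits_{y\in W}f(y)=\tfrac12\sum\nolimits_y|f(y)|\ge|B|/2 .
\]
Repeat inside $W$ and inside its complement, using the restrictions of $\sigma$ and $\tau$. For any power of two $n$ we get $n$ levels such that no pair of $B$ runs backward and at most $D/n$ pairs lie within levels.

\noindent\textbf{Step 3: pay for the buffers.}
Let $\theta=(D/k^2)^{1/4}$, which we may assume is below $1/8$. Put $x=\sqrt{k/a}\ge1/(\sqrt2\,\theta)>5$, and take a power of two $n\in(x/4,x/2]$. Remove from the levels the $2(n-1)a\le k/x$ labels of least degree and use them as buffers. They meet at most $4naD/k=4nD/x^2$ pairs of $B$. By Step 1,
\[
R_0\ge D\Bigl(1-\frac1n-\frac{4n}{x^2}\Bigr)\ge D\Bigl(1-\frac5x\Bigr)\ge(1-8\theta)D .
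\]

\noindent\textbf{Step 4: the exact bound.}
Let $D\le k/8$. The relation $B$ is transitive. Take as the level of $y$ the number of labels in a longest $B$-chain ending at $y$. Every pair of $B$ runs to a later level, and the number $n$ of levels satisfies $\binom n2\le D$. The buffers need $2(n-1)a\le4\sqrt2\,D$ labels, and at least $k-2D\ge6D$ labels have degree zero. Step 1 gives $R_0\ge D$.
\end{proof}

\begin{proof}[Proof of part 3)]
Fix a set $F$ of $h$ labels. Between $y\in F$ and $y'\notin F$, choose $\{y\}$ if all models strictly prefer $y$, and $\{y'\}$ otherwise. On all other pairs copy model 1. Each verdict respects unanimity and is a nondecreasing function of the model verdicts on its pair, so $R=U=0$. Placing $F$ wholly above or wholly below the other labels, whichever needs fewer edits, shows that $T\le h(k-h)/2$. Any model is overruled on at least $h(k-h)$ pairs when it puts $F$ first and another model puts $F$ last. Model 1 is never overruled on more. So $D=h(k-h)\ge2V$.

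For the second example, fix $z^*$ at which models 1 and 2 report opposite strict orderings. Copy model 1 everywhere except at $z^*$, and there use a strict ordering at Kendall distance $d$ from model 1. Then $U=T=0$ and $R\le d$. We have $\max_zo_1(z)=d$, and every other model is overruled on all $N$ pairs at some score. So $D=d$.
\end{proof}

\end{document}
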